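# Moving horizon state and parameter estimation under unmonitored and scattered excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study moving horizon estimation (MHE) of the states and constant parameters of nonlinear discrete-time systems. The system maps are only assumed continuous, and the state is exponentially detectable when the parameter is viewed as an input. The error bound of Schiller and Müller for this setting relies on a switching signal that depends on the unknown true trajectory. We give a scheme that uses measured data only, stores a fixed number of variables, and solves at most three MHE problems per step to global optimality. For a sufficiently long horizon, its error is linearly bounded in the initial error and the disturbance without any excitation, and the bound contracts geometrically with the number of exciting intervals. Such an interval may be arbitrarily long. It only has to rule out each wrong parameter value in one of its horizons, at a level fixed in the design. For globally Lipschitz systems with unconstrained states and unconstrained additive disturbances, the scheme can be tuned to have a finite asymptotic gain on any data record on which some estimator has one. The constants are conservative, and the memory is exponential in the number of parameters.

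## 1 Introduction

Estimating states together with unknown parameters is difficult when the data are informative only from time to time. The estimator must learn from informative phases without drifting in between, and it does not know which phase it is in.

For known parameters, moving horizon estimation (MHE) is robustly stable under suitable forms of incremental input/output-to-state stability (i-IOSS) [2–4]. Schiller and Müller [1] extended this theory to constant unknown parameters, and in [5] to time-varying ones. The main theorem of [1] bounds the joint error at all times, with a contraction for each horizon that passes an excitation test. It has two limitations.

- The scheme must evaluate the test online, although the test involves the true trajectory. For general systems, [1] offers a local substitute that serves as a heuristic.
- The test concerns the entire parameter vector on a single horizon. Partial information from different horizons is not combined.

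Muntwiler, Köhler and Zeilinger [6] avoid the test by freezing the parameter prior. They obtain practical stability of the state estimate, but no parameter convergence. Yang, Lopez and Müller [7] combine partially informative batches in an MHE scheme for ReLU networks, within a locally observable neighborhood.

Outside MHE, excitation conditions imposed separately on each wrong value are known from nonlinear adaptive estimation [8, 9]. Supervisory observers search a compact parameter set with shrinking grids [10]. These conditions and guarantees require excitation to recur within a uniformly bounded time.

*Contribution:* Under the detectability assumption of [1], we remove both limitations. Theorem 7 gives a global error bound for a scheme driven by data alone, in which no single horizon needs to identify the parameter. If single horizons do identify it, Theorem 8 shows that a simpler data-based test yields a bound with the structure of that in [1]. For Lipschitz systems with additive disturbances and no state or disturbance constraints, Theorem 10 shows that the asymptotic form of our excitation condition is also necessary.

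Our conditions compare the true trajectory with all other trajectories, whereas [1] compares it only with the optimal one. Remark 4 shows that the latter kind of guarantee cannot in general be obtained from data.

The discounted cost and its analysis follow [1, 4]. The prior update borrows grid refinement from [10], falsification of candidates from [11], and zooming under unknown disturbances from [12]. The new ingredient is a "fence" that prevents drift. Its radius follows a dyadic rule akin to the restart schedule in [13].

*Notation:* $\mathbb I_{[s,t]}$ and $\mathbb I_{\ge s}$ are sets of integers, and $\|\cdot\|$ is the Euclidean norm, with $\|x\|_Q^2=x^\top Qx$. Empty sums and maxima, and the diameter of the empty set, are zero. Powers of two may have negative exponents.

## 2 Problem setup and preliminaries

Let
$$x_{t+1}=f(x_t,u_t,w_t,p),\qquad y_t=h(x_t,u_t,w_t,p),\tag{1}$$
with continuous $f,h$, known input $u_t$, measured output $y_t$, unknown disturbance $w_t$, and unknown $p\in\mathbb R^{n_p}$. A *trajectory* is a solution whose states, inputs, disturbances and parameter lie in given closed sets $\mathbb X,\mathbb U,\mathbb W,\mathbb P$. These sets may be unbounded. The true trajectory is denoted by $z$, the initial guesses by $\hat x_0\in\mathbb X$ and $\hat p_0\in\mathbb P$, and the estimation error by $e_t=(\hat x_t-x_t,\hat p_t-p)$.

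**Assumption 1 (State detectability, as in [1]).** There are a function $U$ on $\mathbb X\times\mathbb X$, matrices $\underline U,\overline U,S_x,Q_x,R_x\succ0$, and $\eta_x\in[0,1)$ such that $\|x-\tilde x\|^2_{\underline U}\le U(x,\tilde x)\le\|x-\tilde x\|^2_{\overline U}$ and
$$U(x^+,\tilde x^+)\le\eta_xU(x,\tilde x)+\|p-\tilde p\|^2_{S_x}+\|w-\tilde w\|^2_{Q_x}+\|y-\tilde y\|^2_{R_x}$$
for any two one-step trajectories with the same input.

Fix $\eta\in(0,1)$ with $\eta\ge\eta_x$. For any two trajectories on $\mathbb I_{[t-T,t]}$ with the same input, define
$$d_{T,t}(z,\tilde z)^2=\eta^T\|x_{t-T}-\tilde x_{t-T}\|^2+\sum_{j=1}^T\eta^{j-1}\big(\|w_{t-j}-\tilde w_{t-j}\|^2+\|y_{t-j}-\tilde y_{t-j}\|^2\big).$$
Iterating Assumption 1 and summing the geometric series gives a constant $c_x\ge1$, independent of $T$, such that
$$\|x_t-\tilde x_t\|+\|p-\tilde p\|\le c_x\big(\|p-\tilde p\|+d_{T,t}(z,\tilde z)\big).\tag{2}$$

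For a horizon $N\ge1$, put $N_t=\min\{t,N\}$. Let $\mathcal Z_t$ be the set of trajectories on $\mathbb I_{[t-N_t,t]}$ under the applied input. With $z$ the true trajectory, write
$$d_t(\tilde z)=d_{N_t,t}(z,\tilde z),\qquad v_t^2=\sum_{j=1}^{N_t}\eta^{j-1}\|w_{t-j}\|^2 .$$

**Definition 2 (PE time).** Given $c_p>0$, a time $t\ge N$ is a *PE time* if $\|\tilde p-p\|\le c_pd_t(\tilde z)$ for all $\tilde z\in\mathcal Z_t$.

Up to the choice of weights and discount factor, this inequality defines the set $\mathbb E_N$ of excited pairs in [1]. Our main result needs only the following weaker property.

**Definition 3 (Exciting interval).** Fix $\alpha\in(0,1]$. A point $q\in\mathbb R^{n_p}$ is *exposed* at time $t\ge N$ if
$$\alpha\|q-p\|\le\big(\|\tilde p-q\|^2+d_t(\tilde z)^2\big)^{1/2}+v_t\quad\text{for all }\tilde z\in\mathcal Z_t.\tag{3}$$
An interval of at least $N$ times is *exciting* if every $q$ is exposed at some time in it. The largest number of pairwise disjoint exciting intervals in $\mathbb I_{[s,t-1]}$ is denoted by $k(s,t)$.

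A PE time exposes every $q$ with $\alpha=(1+c_p^2)^{-1/2}$, by the triangle and Cauchy–Schwarz inequalities. If Definition 2 holds only for one component of $p$ at a time, the same argument applies to the largest component of $q-p$. Any interval of length at least $N$ containing such a time for each component is then exciting, with $\alpha=(n_p(1+c_p^2))^{-1/2}$. Component-wise excitation, which [1] leaves to future work, is thus a special case.

**Remark 4.** The scheme in [1] accepts $\hat p_t$ as a new prior exactly when the true and optimal trajectories form a pair in $\mathbb E_N$. This can reveal information that is absent from the data.

Take $\mathbb X=\mathbb W=\{0\}$, $f=0$, $h=p^2$, $\mathbb P=\{-1,0,1\}$, $\hat p_0=0$ and $p=\pm1$. For large $N$ and prior $0$, the minimizers of the cost in [1] are $\pm1$. Break ties by choosing $(-1)^{\lfloor t/N\rfloor}$. The pair lies in $\mathbb E_N$ exactly when the sign is right, so $\hat p_t=p$ for $t\ge3N$, and the bound of [1] tends to zero. Both signs produce $y\equiv1$. Hence no estimator based on the data has this guarantee.

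## 3 Moving horizon estimation without excitation monitoring

### 3.1 Design

For $\beta\in(0,1]$, a parameter prior $q\in\mathbb R^{n_p}$ and $\tilde z\in\mathcal Z_t$, define $J_t\ge0$ by
$$J_t(\tilde z,q)^2=\eta^{N_t}\|\tilde x_{t-N_t}-\hat x_{t-N_t}\|^2+\beta^2\|\tilde p-q\|^2+\sum_{j=1}^{N_t}\eta^{j-1}\big(\|\tilde w_{t-j}\|^2+\|\tilde y_{t-j}-y_{t-j}\|^2\big).$$
The MHE problem is
$$r_t(q)=\min_{\tilde z\in\mathcal Z_t}J_t(\tilde z,q).\tag{4}$$
The feasible set is closed and nonempty. The cost is continuous and coercive in the initial state, the parameter and the disturbances. Hence the minimum is attained. Given the current prior $\bar p_t$, let $\hat z^t$ be any minimizer for $q=\bar p_t$. Its terminal state and parameter are the estimates $\hat x_t$ and $\hat p_t$. Except in Lemma 5 and Section 3.3, we take $\beta=1$.

To update the prior, choose $\theta\in(0,1)$ and set
$$a=\alpha/32,\qquad \varepsilon=\theta a^6/2,\qquad \Gamma=6/(\varepsilon a^2).$$
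Let $\mathcal G$ be a finite subset of the closed unit ball of $\mathbb R^{n_p}$ that has a point within $\varepsilon$ of each point of the ball. One can take $|\mathcal G|\le(3/\varepsilon)^{n_p}$. Put $\mathcal H=\{g\in\mathcal G:\|g\|\ge1/8\}$. For $\omega\ge0$ and $\sigma>0$, let $\ell(\omega,\sigma)$ be the largest power of two that has an integer multiple in $(\omega,\omega+\sigma]$. Then $\ell(\omega,\sigma)>\sigma/2$.

The update runs a sequence of *trials*. It stores the prior $\bar p$, a scale $\sigma$, a travel counter $\omega$, a radius $\ell$, a search list $\mathcal A$ and a fence list $\mathcal F$. Initially $\bar p=\hat p_0$, $\sigma=\omega=0$, and the lists are empty. A trial is running if $\sigma>0$. The symbols $\bar p_t,\sigma_t$ denote the values on entering time step $t$. After computing the estimates at time $t$, do the following.

1. **Opening.** If $r_t(\bar p)>a^2\sigma$, abandon any running trial and open a new one:
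$$\sigma\leftarrow r_t(\bar p)/a^3,\quad \ell\leftarrow\ell(\omega,\sigma),\quad \mathcal A\leftarrow\bar p+\sigma\mathcal G,\quad \mathcal F\leftarrow\bar p+\ell\mathcal H .$$
If still $\sigma=0$, skip Steps 2 and 3.
2. **Testing.** Delete a tested $q\in\mathcal A$ if $r_t(q)>2\varepsilon\sigma$. Delete a tested $q\in\mathcal F$ if $r_t(q)>2\varepsilon\ell$.
3. **Completion.** If $\mathcal F=\emptyset$ and $\operatorname{diam}\mathcal A\le6\varepsilon\sigma/\alpha$, complete the trial as follows. If some $q\in\mathcal A$ satisfies $\|q-\bar p\|\le a\sigma$, *move* by setting $\bar p\leftarrow q$ and $\omega\leftarrow\omega+\sigma$. With or without a move, set $\sigma\leftarrow0$.

Step 2 has two variants.

- *Full testing* tests all listed points. We set $\nu=1$.
- *Sparse testing* tests one point of $\mathcal F$ or, if $\mathcal F=\emptyset$, two points of $\mathcal A$ at maximal distance. The choice is kept until a point is deleted or the trial ends. We set $\nu=2|\mathcal G|$.

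Sparse testing solves (4) at most three times per time step.

The search list covers only a ball. If $p$ lies outside this ball, the prior may move the wrong way, and such moves could accumulate. The dyadic rule ensures that, before they do, some fence contains a point near $p$ and cannot be cleared.

### 3.2 Stability analysis

Let $\delta_t=J_t(z,p)$, so that
$$v_t\le\delta_t\le\eta^{N_t/2}\|e_{t-N_t}\|+v_t.\tag{5}$$
The first lemma concerns problem (4) and the second the prior update. Both are proved in Appendix A.

**Lemma 5.** Let Assumption 1 hold and $\beta\in(0,1]$. Then $r_t$ is $\beta$-Lipschitz, and for all $q$ and all $\tilde z\in\mathcal Z_t$,
$$r_t(q)\le J_t(z,q)\le\beta\|q-p\|+\delta_t,\tag{6}$$
$$\big(\beta^2\|\tilde p-q\|^2+d_t(\tilde z)^2\big)^{1/2}\le J_t(\tilde z,q)+\delta_t,\tag{7}$$
$$\|e_t\|\le3c_x\big(\|\bar p_t-p\|+\delta_t/\beta\big).\tag{8}$$
If $\beta=1$ and $q$ is exposed at time $t$, then
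$$r_t(q)\ge\alpha\|q-p\|-2\delta_t.\tag{9}$$

Define $E_t=\max\{\|\bar p_t-p\|,a^3\sigma_t\}$. On entering time step $j$, only finitely many points have been priors or list members. Call $\mathbb I_{[j,j']}$ a *round* if each of these points is exposed in it. Every exciting interval is a round.

**Lemma 6.** Let Assumption 1 hold. Let $s\le t$, and let $\Delta\ge0$ satisfy $\Delta\ge2\delta_j$ for all $j\in\mathbb I_{[s,t-1]}$. Then
$$E_t\le\max\{4a^{-2}E_s,\Gamma\Delta\}.\tag{10}$$
If $\mathbb I_{[s,t-1]}$ contains $3\nu+1$ disjoint rounds, then
$$E_t\le\max\{\theta E_s,\Gamma\Delta\}.\tag{11}$$

The main result combines these estimates through a small-gain argument.

**Theorem 7.** Let Assumption 1 hold, and consider the scheme of Section 3.1 with either testing variant. Put
$$C=\frac{288\,c_x}{\theta^2a^8\sqrt{1-\eta}},\qquad\lambda=\theta^{1/(3\nu+2)},$$
and suppose that $C\eta^{N/2}\le1$. Then, for every true trajectory, all initial guesses and all $t\ge0$,
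$$\|e_t\|\le C\max\Big\{\lambda^{k(0,t)}\|e_0\|,\ \max_{0\le j<t}\lambda^{k(j,t)}\|w_j\|\Big\}.\tag{12}$$
If every $q\in\mathbb R^{n_p}$ is exposed infinitely often, then also
$$\limsup_{t\to\infty}\|e_t\|\le C\limsup_{t\to\infty}\|w_t\|.\tag{13}$$

We note four consequences before giving the proof.

1. Without any excitation, $\|e_t\|\le C\max\{\|e_0\|,\max_{j<t}\|w_j\|\}$. Thus the estimates do not drift.
2. The scheme does not know where the exciting intervals are or how long they last. Neither $N$, $C$, $\lambda$ nor the memory depends on their lengths.
3. If every $T$ consecutive times in $\mathbb I_{\ge N}$ form an exciting interval, then $k(j,t)\ge(t-j-N)/T-1$. In that case (12) gives robust global exponential stability.
4. With full testing, $\lambda=\theta^{1/5}$ can be prescribed. With sparse testing, $\lambda$ is smaller than one but close to it.

**Proof of Theorem 7.** We first bound $\delta_t$, then contract over one block of exciting intervals, then chain the blocks, and finally pass to the limit.

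**Part 1.** Put $Y_t=\max\{E_t,2\Gamma\delta_t\}$ and $K_0=4\Gamma/\sqrt{1-\eta}$, so that $C=6c_xK_0/\theta$. By (8), $\|e_t\|\le6c_xY_t$. The horizon condition implies $24\Gamma c_x\eta^{N/2}\le\theta$. Hence (5) gives
$$2\Gamma\delta_j\le\begin{cases}4\Gamma\max\{\|e_0\|,v_j\},&j<N,\\ \max\{\theta Y_{j-N},4\Gamma v_j\},&j\ge N.\end{cases}\tag{14}$$

Fix $t$, and write $M(s)=\max_{s\le j\le t}Y_j$ and $W(s)=\max_{s\le j<t}\|w_j\|$. For $j\le t$ we have $4\Gamma v_j\le K_0W(j-N_j)$. Using (10) from time $0$, (14) and $E_0\le\|e_0\|$, we find $M(0)\le\max\{K_0\|e_0\|,K_0W(0),\theta M(0)\}$. Since $\theta<1$,
$$M(0)\le K_0\max\{\|e_0\|,W(0)\}.\tag{15}$$

**Part 2.** Let $m=3\nu+2$. Suppose that $\mathbb I_{[s,s'-1]}$, with $s'\le t$, contains $m$ disjoint exciting intervals. By (14),
$$2\Gamma\delta_j\le\max\{\theta M(s),K_0W(s)\}\qquad\text{for }s+N\le j\le t.$$
The first interval has at least $N$ elements, so the other $3\nu+1$ lie in $\mathbb I_{[s+N,s'-1]}$. Applying (11) from $s+N$ to each $j\in\mathbb I_{[s',t]}$ yields
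$$M(s')\le\max\{\theta M(s),K_0W(s)\}.\tag{16}$$

**Part 3.** Let $n=\lfloor k(0,t)/m\rfloor$ and $s_0=t$. For $1\le i\le n$, let $s_i$ be the largest $s$ with $k(s,t)\ge im$. Since $k(s,t)\le k(s+1,t)+1$, we have $k(s_i,t)=im$.

For $i<n$, order $(i+1)m$ disjoint exciting intervals in $\mathbb I_{[s_{i+1},t-1]}$. The first $m$ end before $s_i$. This is clear for $i=0$, and otherwise follows from the maximality of $s_i$. Thus (16) applies to each pair $(s_{i+1},s_i)$, and with (15) we obtain
$$Y_t\le K_0\max\Big\{\theta^n\|e_0\|,\ \theta^nW(0),\ \max_{0\le i<n}\theta^iW(s_{i+1})\Big\}.$$
For $j\ge s_{i+1}$ we have $k(j,t)\le(i+1)m$, hence $\theta^i\le\lambda^{k(j,t)}/\theta$. Likewise $\theta^n\le\lambda^{k(j,t)}/\theta$ for all $j\ge0$. This proves (12).

**Part 4.** We may assume that $\bar w=\limsup\|w_t\|$ is finite. By (15), so is $Y^*=\limsup Y_t$. By (14), $\limsup2\Gamma\delta_t\le\max\{\theta Y^*,K_0\bar w\}$.

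If every point is exposed infinitely often, then every time is the start of a round. For each $s$ and all large $t$, (11) therefore gives
$$E_t\le\max\Big\{\theta Y_s,\ \sup_{j\ge s}2\Gamma\delta_j\Big\}.$$
Letting $t\to\infty$ and then $s\to\infty$ shows $Y^*\le\max\{\theta Y^*,K_0\bar w\}$. Hence $Y^*\le K_0\bar w$, which implies (13). ∎

### 3.3 Special case: excitation within single horizons

In (12), disturbances are discounted only by later excitation. In [1], they also fade with elapsed time between two accepted horizons. If one only wants to exploit PE times, this feature can be kept.

Set $\bar p_t=\hat p_0$ for $t<2N$. For $t\ge N$, replace Steps 1–3 by
$$\bar p_{t+N}=\begin{cases}\hat p_t,&\text{if }\|\tilde p-\hat p_t\|\le4c_pJ_t(\tilde z,\bar p_t)\text{ for all }\tilde z\in\mathcal Z_t,\\ \bar p_t,&\text{otherwise.}\end{cases}\tag{17}$$
This test is one additional global optimization over $\mathcal Z_t$. It involves measured data only and needs no grid. It may reject a PE time, but we show that this happens only if the prior is already accurate.

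Let $\mathcal T$ consist of all PE times and all times at which the test is passed. For given $t$, let $t_1>\dots>t_k$ be the elements of $\mathcal T\cap\{t,t-N,\dots\}$.

**Theorem 8.** Let Assumption 1 hold. Choose $\mu\in(\eta^{1/4},1)$ and $\beta=\mu^N/(16c_p+8)$, with $N$ so large that $36c_x\eta^{N/2}\le\beta\mu^N$. Put
$$c_v=\beta^{-1}(1-\eta/\mu^2)^{-1/2},\qquad D_t=\max_{1\le j\le t}\mu^{j-1}\|w_{t-j}\|.$$
Then the scheme (4), (17) satisfies, for all $t\ge0$,
$$\|e_t\|\le18c_xc_v\max\Big\{\mu^{kN}\|e_0\|,\ D_t,\ \max_{1\le i\le k}\mu^{(i-1)N}D_{t_i}\Big\}.$$

**Proof.** Write $\zeta=\mu^N$, $P_t=\|\bar p_t-p\|$, $\xi_t=\delta_t/\beta$ and $X_t=\|e_t\|/(3c_x)$. By (8), $X_t\le P_t+\xi_t$. We claim that
$$\max\{X_t,P_{t+N}\}\le\tfrac{\zeta}{4}P_t+2\xi_t\qquad\text{for }t\in\mathcal T.\tag{18}$$

By (6) and (7), $d_t(\hat z^t)\le2\beta(P_t+\xi_t)$. Moreover, $\|\hat p_t-p\|\le4c_p\beta(P_t+\xi_t)$. At a PE time this follows from Definition 2. If the test is passed, it follows by inserting $\tilde z=z$ in (17). Together with (2), these bounds give (18) for $X_t$, and also for $P_{t+N}$ if the test is passed.

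Suppose that the test fails at a PE time. Take a violating $\tilde z$ and let $J=J_t(\tilde z,\bar p_t)$. Definition 2, (7) and the optimality of $\hat z^t$ give
$$4c_pJ<\|\tilde p-\hat p_t\|\le c_p\big(d_t(\tilde z)+d_t(\hat z^t)\big)\le2c_p(J+\delta_t).$$
Thus $J<\delta_t$, and
$$P_{t+N}=P_t\le\|\bar p_t-\tilde p\|+\|\tilde p-p\|\le J/\beta+c_p(J+\delta_t)\le2\xi_t.$$
This proves (18).

Let $B_t=c_v\max\{\zeta^k\|e_0\|,\max_i\zeta^{i-1}D_{t_i}\}$. We show by induction that
$$P_{t+N}\le4B_t,\qquad X_t\le6\max\{B_t,c_vD_t\}.\tag{19}$$
Note that $v_t/\beta\le c_vD_t$ and $\zeta D_{t-N}\le D_t$. For $t<N$, (19) follows from $P_{t+N}=P_t\le\|e_0\|$ and $\xi_t\le c_v(\|e_0\|+D_t)$. For $t\ge N$, (5) and the induction hypothesis give
$$\xi_t\le\tfrac{\zeta}{12}X_{t-N}+c_vD_t\le\tfrac32\max\{\zeta B_{t-N},c_vD_t\}.$$
If $t\in\mathcal T$, the last maximum equals $B_t$, and (18) yields $\max\{X_t,P_{t+N}\}\le4B_t$. Otherwise $B_t=B_{t-N}$, $P_{t+N}=P_t\le4B_t$ and $X_t\le4B_t+\xi_t$. In both cases (19) holds, and the theorem follows. ∎

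## 4 Necessity of recurring exposure

Definition 3 looks at one horizon at a time. One might expect an estimator with access to the whole record to need less. For the following class, this is not so as far as a finite asymptotic gain is concerned.

**Assumption 9 (Additive disturbances).** The sets $\mathbb X$ and $\mathbb W$ are full spaces, and (1) has the form $(x_{t+1},y_t)=F(x_t,u_t,p)+w_t$. For some $K\ge0$ and all admissible arguments,
$$\|F(x,u,p)-F(x',u,p')\|\le K(\|x-x'\|+\|p-p'\|).$$

**Theorem 10.** Let Assumptions 1 and 9 hold. Fix an infinite input–output record of (1), and call a trajectory *consistent* if it generates this record. The following are equivalent.

(a) There are $L\ge0$ and a sequence $\check p_t$ such that $\limsup\|\check p_t-p\|\le L\limsup\|w_t\|$ for every consistent trajectory.

(b) There is $\alpha\in(0,1]$ such that, for every $N\ge1$ with $\eta^{N/2}\le\alpha$ and along every consistent trajectory, each $q$ is exposed infinitely often.

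(c) For some $\alpha,\theta,N$ as in Theorem 7, the scheme of Section 3.1 satisfies (13) along every consistent trajectory.

Under (a), statements (b) and (c) hold with
$$\alpha=\big(1+L(4+9Kc_x^2/\sqrt\eta)\big)^{-1}.\tag{20}$$

The sequence in (a) may come from any estimator, even a noncausal one. The tuning (20) depends on the record only through $L$.

**Proof.** The condition $C\eta^{N/2}\le1$ implies $\eta^{N/2}\le\alpha$, so (b) implies (c) by Theorem 7. Taking $\check p_t=\hat p_t$ shows that (c) implies (a).

Assume (a), and define $\alpha$ by (20). Suppose that along a consistent trajectory $z$ some $q$ is not exposed at any $t\ge t_0$, where $t_0\ge N$. Put $b=\alpha\|q-p\|$. For each $t\ge t_0$ there is $z^t\in\mathcal Z_t$, with parameter $p^t$, such that
$$\|p^t-q\|<b,\qquad d_t(z^t)<b,\qquad v_t<b.$$
We glue these pieces into a second consistent trajectory.

We have $\|p^t-p\|\le2b/\alpha$ and $\eta^{(N-1)/2}d_{1,t-N+1}(z,z^t)\le b$. Applying (2) to the first step of $z^t$ and using $\eta^{N/2}\le\alpha$ gives
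$$\eta^{(N-1)/2}\|x^t_{t-N+1}-x_{t-N+1}\|\le3c_xb/\sqrt\eta.$$
Consequently $d_{N-1,t}(z,z^t)\le b+3c_xb/\sqrt\eta$. Also $d_{N-1,t}(z,z^{t+1})\le b/\sqrt\eta$. Applying (2) to $z^t$ and $z^{t+1}$ on their overlap, we obtain
$$\|x^t_t-x^{t+1}_t\|\le c_x\big(2b+d_{N-1,t}(z^t,z^{t+1})\big)\le7c_x^2b/\sqrt\eta.$$

Set $\tilde p=p^{t_0}$. Set $\tilde x_t=x^t_t$ for $t\ge t_0$ and $\tilde x_t=0$ for $t<t_0$. With $\tilde w_t=(\tilde x_{t+1},y_t)-F(\tilde x_t,u_t,\tilde p)$, this is a consistent trajectory. For $t\ge t_0$, comparison with the last step of $z^{t+1}$ gives
$$\|\tilde w_t\|\le\|w^{t+1}_t\|+\|y^{t+1}_t-y_t\|+K\big(7c_x^2b/\sqrt\eta+2b\big)\le\big(3+9Kc_x^2/\sqrt\eta\big)b,$$
where we used $\|w_t\|\le v_{t+1}<b$.

Applying (a) to both trajectories yields $\|p-\tilde p\|\le L(4+9Kc_x^2/\sqrt\eta)b$. Since $\|q-\tilde p\|<b$, we get $\|q-p\|<b/\alpha=\|q-p\|$, a contradiction. ∎

## 5 Example

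Consider locating a source $p\in\mathbb R^2$, $\|p\|\le2$, with a range sensor that has a first-order lag:
$$x_{t+1}=\tfrac12x_t+\|p-u_t\|+w_{1,t},\qquad y_t=x_t+w_{2,t}.$$
The sensor cycles through the sites $u^0=(0,0)$, $u^1=(1,0)$ and $u^2=(0,1)$. Assumption 1 holds with $U=|x-\tilde x|^2$ and $\eta=\eta_x=3/4$.

Let $g_i(p')=\|p'-u^i\|-\|p-u^i\|$. For $p'\in\mathbb P$,
$$\big|\|p'\|^2-\|p\|^2-2(u^i)^\top(p'-p)\big|\le6|g_i(p')|,$$
which implies $\|p'-p\|\le9\max_i|g_i(p')|$. If $t\ge N\ge2$ and $u_{t-2}=u^i$, eliminating the states from the last two outputs and using Cauchy–Schwarz gives $|g_i(\tilde p)|\le2d_t(\tilde z)$.

Given $q$, let $q'$ be its projection onto $\mathbb P$, and choose $i$ maximizing $|g_i(q')|$. Both $\|q-q'\|$ and $\|q'-\tilde p\|$ are at most $\|q-\tilde p\|$. Whenever $u_{t-2}=u^i$, it follows that
$$\|q-p\|\le10\|\tilde p-q\|+18d_t(\tilde z).$$
Hence, with $\alpha=1/21$, every interval of at least $N$ times in $\mathbb I_{\ge N}$ on which $u_{t-2}$ takes all three values is exciting. Theorem 7 gives geometric decay in the number of such tours, however slow they are.

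Now let $p=(1/4,1/4)$, and let each stay last at least $N$ steps. A horizon then contains at most two sites. The reflection of $p$ in the line through these sites lies in $\mathbb P$ and gives a trajectory with $d_t=0$. Thus there is no PE time for any $c_p$, and convergence comes entirely from combining different horizons.

The example also shows that the discount in (12) cannot be replaced by one that decays with $t-j$. Let $p'=(1/4,-1/4)$. A disturbance $w_1=g_2(p')$, acting only at the site $u^2$, makes $p$ generate the disturbance-free data of $p'$. Every estimator that converges on disturbance-free data then has a parameter error tending to $1/2$. This remains true if the stays grow without bound, so that the last nonzero disturbance lies arbitrarily far in the past.

## 6 Conclusion

Under the detectability assumption of [1], joint MHE with a sufficiently long horizon admits global error bounds without a switching signal that depends on the true trajectory. Partial information from arbitrarily distant horizons can be combined with fixed memory and three MHE problems per step. Under Assumption 9, recurring exposure characterizes the data records that admit a finite asymptotic gain.

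The results assume global optimization and exact arithmetic, and the excitation level is a design parameter. The grid in Theorem 7 is far too large for direct use, so that theorem establishes what is achievable in principle. The rule of Theorem 8 needs no grid. Smaller grids and time-varying parameters remain to be studied.

## A Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** The cost $J_t(\tilde z,q)$ is the Euclidean norm of a vector of weighted residuals. Changing $q$ to $q'$ changes this vector by $\beta\|q-q'\|$ in norm. This gives the Lipschitz property and, since $z$ is feasible, (6).

The left side of (7) is the distance between the residual vectors of $(\tilde z,q)$ and $(z,p)$, so (7) is the triangle inequality. Inserting a minimizer of (4) in (3) and using (7) and (5) gives (9).

Finally, put $P=\|\bar p_t-p\|$. By (6) and (7),
$$\|\hat p_t-p\|\le P+r_t(\bar p_t)/\beta\le2P+\delta_t/\beta,\qquad d_t(\hat z^t)\le\beta P+2\delta_t.$$
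Now (2) gives (8). ∎

**Proof of Lemma 6.** We follow the execution from the entry into time step $s$ to the entry into time step $t$. Throughout, (6) and (9) give
$$r_j(q)\le\|q-p\|+\Delta,\qquad r_j(q)\ge\alpha\|q-p\|-\Delta\ \text{ if $q$ is exposed at }j.\tag{21}$$
A *break* is an instant at which no trial is running. This includes the instant between an abandonment and the next opening. By *error* we mean $\|\bar p-p\|$. A trial opened after a break satisfies
$$a^3\sigma\le\|\bar p-p\|+\Delta.\tag{22}$$

**Part 1 (confinement).** Consider a break with prior $p^\circ$, counter $\omega^\circ$ and error $D>\Delta/\varepsilon$. Let $\Lambda$ be the power of two in $[2D,4D)$. Call a later move a *hit* if its trial has $\sigma>\Lambda$. We claim that before the first hit,
$$\|\bar p-p^\circ\|\le\alpha D/4,\quad\text{and hence}\quad 3D/4\le\|\bar p-p\|\le5D/4.\tag{23}$$

Let $\omega^*$ be the smallest odd multiple of $\Lambda$ exceeding $\omega^\circ$. Then $\omega^*\le\omega^\circ+2\Lambda$. A move shifts $\bar p$ by at most $a$ times the increase of $\omega$. As long as $\omega<\omega^*$, the total shift is therefore at most $2a\Lambda\le\alpha D/4$. It suffices to show that the first move leading to $\omega\ge\omega^*$ is a hit.

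Suppose instead that its trial has $\sigma\le\Lambda$. The interval $(\omega,\omega+\sigma]$ of this trial contains $\omega^*$ and no other multiple of $\Lambda$. Since $\omega^*$ is an odd multiple, $\ell=\Lambda$. During the trial, (23) holds, so $\|p-\bar p\|/\ell\in[3/16,5/8]$. As $\varepsilon\le1/16$, the initial fence contains a point $q$ with $\|q-p\|\le\varepsilon\ell$. By (21), $r_j(q)\le\varepsilon\ell+\Delta\le2\varepsilon\ell$. This point is never deleted, so the trial cannot be completed. This contradiction proves (23).

Next, consider a trial with $\sigma>\Lambda$ opened after the break and before the first hit. By (23), $\|p-\bar p\|\le\sigma$. The search list thus contains a point $q^*$ with $\|q^*-p\|\le\varepsilon\sigma$, and by (21) this point is never deleted. By (22), $\sigma\le2D/a^3$. The diameter condition in Step 3 then bounds the error after the first hit by
$$\varepsilon\sigma+\frac{6\varepsilon\sigma}{\alpha}\le\frac{14\varepsilon D}{\alpha a^3}\le\frac{\varepsilon D}{2a^4}\le D.\tag{24}$$

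**Part 2 (boundedness).** We show that after a break with any error $D_0$,
$$E_t\le\max\{2D_0,\Gamma\Delta\}.\tag{25}$$
Put $B=\max\{D_0,\Gamma\Delta/2\}$, and consider a break with error $D\le B$.

- If $D>\Delta/\varepsilon$, the error stays at most $5D/4$ until the next hit. By (24), that hit produces a break with error at most $B$.
- If $D\le\Delta/\varepsilon$, the error is constant until the next move. By (22), that move has length at most $(D+\Delta)/a^2$. It produces a break with error at most $3\Delta/(\varepsilon a^2)\le B$.

By induction, the error never exceeds $5B/4$. Then (22) gives $a^3\sigma\le2B$, and (25) follows.

If no break occurs, then $E_t=E_s$. Otherwise, the first break has error
$$D\le E_s+a\sigma_s\le2E_s/a^2.\tag{26}$$
Together with (25), this proves (10).

**Part 3 (termination).** Suppose that a trial runs through a whole round without ending. Its prior is exposed in the round and the trial is not abandoned, so
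$$\alpha\|\bar p-p\|\le a^2\sigma+\Delta.\tag{27}$$
We claim that a trial with $\Delta\le\varepsilon\sigma$ cannot run through $\nu$ disjoint rounds.

For such a trial, (27) gives $\|\bar p-p\|\le2a^2\sigma/\alpha\le\ell/256$. Every fence point is therefore at distance at least $\ell/9$ from $p$. When it is exposed, its value is at least $\alpha\ell/9-2\varepsilon\ell>2\varepsilon\ell$, so it is deleted if tested. A search point that survives a test while exposed lies within $3\varepsilon\sigma/\alpha$ of $p$, by (21).

With full testing, the completion condition thus holds by the end of one round. With sparse testing, a round without a deletion would test the same points throughout. These are either one fence point or two search points more than $6\varepsilon\sigma/\alpha$ apart, and the preceding paragraph excludes both cases. Each round therefore deletes a point, and the trial ends within $2|\mathcal G|$ rounds.

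**Part 4 (contraction).** Number the $3\nu+1$ rounds in order. Suppose first that no break occurs by the end of round $\nu$. Part 3 gives $\sigma_s<\Delta/\varepsilon$, and (27) gives $E_s\le\Delta/\varepsilon$. Then (11) follows from (10).

Otherwise, consider the first break, with prior $p^\circ$ and error $D$. If $D\le\Delta/\varepsilon$, then (25) gives (11). So let $D>\Delta/\varepsilon$. We show that a hit occurs by the end of the last round.

Suppose not, so that (23) holds until then. The point $p^\circ$ is exposed at some time $j$ in round $\nu+1$. By the Lipschitz property and (21),
$$r_j(\bar p_j)\ge\alpha D-\Delta-\alpha D/4\ge\alpha D/2.$$
After Step 1 at time $j$, a trial with $\sigma\ge\alpha D/(2a^2)=16D/a$ is therefore running.

Completing any trial of at least this scale produces a hit, because $\sigma>\Lambda$ and the point $q^*$ from Part 1 satisfies $\|q^*-\bar p\|\le\varepsilon\sigma+5D/4\le a\sigma$. By Part 3, the running trial ends by the end of round $2\nu+1$. It must therefore be abandoned, and its successor has scale $\sigma'>\sigma/a\ge16D/a^2$.

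The successor cannot be abandoned, since (21) and (23) bound the value at its prior by $2D<a^2\sigma'$. By Part 3, it is completed by the end of round $3\nu+1$. This is a hit, a contradiction.

By (24) and (26), the first hit produces a break with error at most $\varepsilon E_s/a^6=\theta E_s/2$. Applying (25) to this break proves (11). ∎
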